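# From Two Bounds to One Inequality: Curvature Guarantees in Bayesian Submodular Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The partition function of a log-submodular or log-supermodular distribution can be bounded from both sides using modular functions. Djolonga and Krause controlled the error of these bounds in terms of curvature, with one theorem for subgradients and another for supergradients. We give a short, self-contained proof that derives both theorems from a single inequality, obtained by adding up one marginal gain per element. Dropping a term of this inequality gives the first theorem, and summing it over singletons gives the second. The argument covers every decomposition into a polymatroid and a modular function. It also lowers the constant of the first theorem from $\kappa$ to $\kappa/(2-\kappa)$, and shows that the second constant bounds the whole gap between the upper and lower estimates. Finally, we show that both constants are tight.

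## 1 Introduction

Submodular functions model diminishing returns, and they define distributions $P(A)\propto\exp(\pm F(A))$ over the subsets of a finite set. Examples include attractive Markov random fields and facility location models. Normalizing such a distribution is intractable in general. The L-FIELD method of Djolonga and Krause [1] therefore replaces $F$ by modular lower and upper bounds, whose partition functions have a closed form. Their main theoretical guarantee [1, Thms. 1 and 2] bounds the resulting error using the *curvature* $\kappa$ of the monotone part of $F$. In this paper we give a simpler proof of both parts of that guarantee.

**Previous work.** The simplest proof we know of is the original one [1, App. D], which treats the two theorems separately. For subgradients, a short chain of inequalities gives a multiplicative approximation of the function (compare [2, Lem. 2.1]). For supergradients, a second multiplicative approximation is imported from Iyer, Jegelka and Bilmes [3, Lem. 3.1]. That lemma is proved using a curvature that depends on the set being evaluated. Its factor must then be made uniform over sets, and the result extended to elements of value zero. Two further lemmas convert the multiplicative approximations into bounds on the log-partition function. Later work on L-FIELD addresses other questions, such as scalability [4].

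Our ingredients are classical. The greedy subgradient and its analysis by telescoping are due to Edmonds [5], and curvature to Conforti and Cornuéjols [6]. Our key inequality is the sum of two standard estimates, one used in [1] and one recorded, e.g., in [7, Lem. 1]. The idea of summing over singletons comes from the proof of [3, Lem. 3.1], and our tight examples adapt the function in [3, Lem. 3.2]. What we add is one additive inequality that couples the errors of the two modular bounds. It makes the multiplicative approximations, the set-dependent curvature and the special treatment of zero elements unnecessary.

**Our contributions.**

- We prove both theorems of [1] from one inequality, without using any external result.
- We obtain a smaller constant for subgradients, and a guarantee on the whole interval around the log-partition function.
- We show that the resulting constants cannot be improved.

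## 2 Submodular functions and modular bounds

Let $V=\{1,\dots,n\}$ with $n\ge 1$. All set functions below are real-valued and vanish at $\emptyset$. For $i\notin A$, write $F(i|A)=F(A\cup\{i\})-F(A)$ for the *marginal gain* of $i$. We call $F$ *submodular* if $F(i|A)\ge F(i|B)$ whenever $A\subseteq B\subseteq V-\{i\}$, and *polymatroid* if in addition all marginal gains are non-negative. A vector $t\in\mathbb R^V$ is identified with the *modular* function $t(A)=\sum_{i\in A}t_i$. It is a *subgradient* at $\emptyset$, written $t\in\partial_F(\emptyset)$, if $t(A)\le F(A)$ for all $A$. It is a *supergradient*, written $t\in\partial^F(\emptyset)$, if $t(A)\ge F(A)$ for all $A$.

**Partition functions.** For any set function $H$, let
$$\mathcal Z^\pm(H)=\sum_{A\subseteq V}e^{\pm H(A)}.$$
For modular $t$ this equals $\prod_i(1+e^{\pm t_i})$, the quantity denoted by $\mathcal Z^\pm(\mathbf t,0)$ in [1]. If $H(A)\le H'(A)\le H(A)+\varepsilon$ for all $A$, then comparing the sums term by term gives
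$$0\le\log\frac{\mathcal Z^+(H')}{\mathcal Z^+(H)}\le\varepsilon
\qquad\text{and}\qquad
0\le\log\frac{\mathcal Z^-(H)}{\mathcal Z^-(H')}\le\varepsilon. \tag{1}$$

## 3 Guarantees in terms of curvature

How far can a submodular function be from its modular bounds? This depends on how much its marginal gains can shrink.

**Definition 1** (From [6]). *The curvature of a polymatroid function $G$ is the least $\kappa\in[0,1]$ such that $G(i|V-\{i\})\ge(1-\kappa)G(\{i\})$ for all $i\in V$.*

For $G\neq0$ this is the quantity $1-\min_{i:\,G(\{i\})>0}G(i|V-\{i\})/G(\{i\})$ used in [1]. For $G=0$ it is zero.

Let $F=G+m$, where $G$ is polymatroid with curvature $\kappa$ and $m$ is any modular function, and put $G_{\mathrm{MAX}}=G(V)$. Fix an arbitrary order of $V$, and relabel the elements so that it is $1,\dots,n$. The vectors of interest are
$$s_i=G(i\,|\,\{1,\dots,i-1\})\qquad\text{and}\qquad u_i=G(\{i\}).$$

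**Theorem 1.** *We have $s+m\in\partial_F(\emptyset)$, and each of the errors*
$$\log\mathcal Z^-(s+m)-\log\mathcal Z^-(F),\qquad \log\mathcal Z^+(F)-\log\mathcal Z^+(s+m)$$
*is non-negative and at most*
$$\frac{\kappa}{2-\kappa}\,G_{\mathrm{MAX}}\;\le\;\kappa\,G_{\mathrm{MAX}}. \tag{2}$$

**Theorem 2.** *We have $u+m\in\partial^F(\emptyset)$, and each of the errors*
$$\log\mathcal Z^-(F)-\log\mathcal Z^-(u+m),\qquad \log\mathcal Z^+(u+m)-\log\mathcal Z^+(F)$$
*is non-negative and at most*
$$\frac{\kappa(n-1)}{1+(n-1)(1-\kappa)}\,G_{\mathrm{MAX}}\;\le\;\frac{\kappa}{1-\kappa}\,G_{\mathrm{MAX}}, \tag{3}$$
*where the right-hand side is $+\infty$ if $\kappa=1$. The same bounds hold if $F$ is replaced by $s+m$ in the two errors.*

These statements contain Theorems 1 and 2 of [1]. The additions are the factor $1/(2-\kappa)$ and the last sentence of Theorem 2, which bounds the distance between the upper and lower estimates of $\log\mathcal Z^\pm(F)$. As in [1], the guarantees pass to any bound that is optimized over a family containing $s+m$ or $u+m$, respectively. The complete proofs are in Appendix A.

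**The choice of decomposition.** The statements in [1] use Cunningham's decomposition [8], namely $m_i=F(i|V-\{i\})$. It is available for every submodular $F$, since then $G(i|A)=F(i|A)-F(i|V-\{i\})\ge0$. However, this choice forces $G(i|V-\{i\})=0$. Hence $\kappa=1$ unless $F$ is modular, and the guarantees become $G_{\mathrm{MAX}}$ and $(n-1)G_{\mathrm{MAX}}$. Intermediate curvatures arise from other decompositions, such as $m=0$ when $F$ is itself polymatroid. The argument of [1] also applies to these, so we prove the theorems in that generality. The improvement in (2) is strict exactly when $0<\kappa<1$.

**Tightness.** No better constants are possible in terms of $n$ and $\kappa$, as we show in Appendix B.

**Proposition 1.** *For every $n\ge2$ and $\kappa\in[0,1]$, and for each of the four errors above, the constant on the left of (2) or (3), respectively, cannot be decreased. For $\kappa=1$ this remains true if we require $m_i=F(i|V-\{i\})$.*

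This statement concerns the specific vectors $s+m$ and $u+m$. Optimized bounds can be more accurate.

## 4 Conclusion

We derived both curvature guarantees of L-FIELD from one sum of $n$ marginal gains. Treating the lower and upper modular bounds together shortens the analysis and gives the best possible constant for each.

# Appendix

## A Proofs for the guarantees

The first claim of the following lemma collects the standard modular bounds. The second is the key inequality.

**Lemma 1.** *Let $\delta=\sum_{i\in V}(u_i-s_i)$. For every $A\subseteq V$,*
$$s(A)\le G(A)\le u(A)\le s(A)+\delta, \tag{4}$$
$$G(A)-s(A)+(1-\kappa)\,\delta\;\le\;\kappa\,G(V). \tag{5}$$

*Proof.* Telescoping gives $G(A)=\sum_{i\in A}G(i\,|\,A\cap\{1,\dots,i-1\})$, and in particular $G(V)=s(V)$. By submodularity, the term for $i$ is at least $s_i$ and at most $u_i$. This gives the first two inequalities of (4). The third holds because every $u_i-s_i$ is non-negative.

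For (5), note that $s(A)$ is a sum of one marginal gain for each $i\in A$. Likewise, $G(V)-G(A)$ telescopes into one marginal gain for each $i\notin A$. Every marginal gain of $i$ is at least $G(i|V-\{i\})\ge(1-\kappa)u_i$, so
$$s(A)+G(V)-G(A)\;\ge\;(1-\kappa)\,u(V)\;=\;(1-\kappa)\big(G(V)+\delta\big),$$
which is (5). $\square$

By (4) we have $s+m\le F\le u+m$ on all sets, which proves the sub- and supergradient claims. Dropping the non-negative term $(1-\kappa)\delta$ from (5) and applying (1) already gives Theorem 1 as stated in [1]. Keeping the term gives the tight constant.

*Proof of Theorem 1.* By (4), $\delta\ge G(A)-s(A)$. Hence (5) gives
$$(2-\kappa)\big(G(A)-s(A)\big)\le\kappa\,G(V).$$
Apply (1) with $(H,H')=(s+m,F)$. $\square$

*Proof of Theorem 2.* Sum (5) over $A=\{2\},\dots,\{n\}$. Since $u_1=s_1$, the terms $G(\{i\})-s(\{i\})=u_i-s_i$ add up to $\delta$, and we get
$$\delta+(n-1)(1-\kappa)\,\delta\;\le\;(n-1)\,\kappa\,G(V).$$
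Thus $\delta$ is at most the left-hand side of (3). By (4), we can apply (1) with $\varepsilon=\delta$ to each of the pairs $(F,u+m)$ and $(s+m,u+m)$. The inequality within (3) follows from $(n-1)(1-\kappa)\le1+(n-1)(1-\kappa)$. $\square$

## B Proof of tightness

*Proof of Proposition 1.* For $K=\{1,\dots,k\}$ with $2\le k\le n$, let
$$G(A)=\kappa\min\{|A\cap K|,1\}+(1-\kappa)\,|A\cap K|.$$
The gain of $i\in K$ at $A$ is $1$ if $A\cap K=\emptyset$ and $1-\kappa$ otherwise. All other elements have gain zero. Hence $G$ is polymatroid with curvature $\kappa$, and $G_{\mathrm{MAX}}=1+(k-1)(1-\kappa)$. Each bound is attained pointwise at some set $B$:

- For $k=2$ and $B=\{2\}$, we have $G(B)-s(B)=\kappa$, which is the left-hand side of (2).
- For $k=n$ and $B=V$, we have $u(B)-G(B)=\kappa(n-1)$, which is the left-hand side of (3).

Now fix the sign $\pm$, and choose $m$ so that $\pm m_i=\lambda$ for $i\in B$ and $\pm m_i=-\lambda$ for $i\notin B$. For any fixed set function $H$,
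$$e^{-\lambda|B|}\,\mathcal Z^\pm(H+m)=\sum_{A\subseteq V}e^{\pm H(A)-\lambda|A\triangle B|}\;\longrightarrow\;e^{\pm H(B)}\qquad\text{as }\lambda\to\infty.$$
Taking $H=s$, $G$ and $u$ shows that the error with this sign tends to $G(B)-s(B)$ in Theorem 1, and to $u(B)-G(B)$ in Theorem 2. Finally, if $\kappa=1$, then $G(i|V-\{i\})=0$ for all $i$, so these examples satisfy $m_i=F(i|V-\{i\})$. $\square$
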